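# Limits of the trade-off between accuracy and tractability in FIFO tandems

Claude

*Autonomous unpublished manuscript*

## Abstract

In network calculus, the exact worst-case delay of a FIFO network is the optimum of a mixed-integer linear program of exponential size, and many methods give up some accuracy to run faster. We study how far this trade-off can go for tandems of $n$ rate-latency servers crossed by token-bucket flows, without shaping.

We prove that deciding whether the worst-case delay reaches a given value is NEXP-complete. This holds even if the servers are identical, the load is below any fixed positive constant, and only the flow of interest has a burst. Hence no polynomial-time method is exact, and this conclusion needs no complexity assumption.

We then turn to approximation. A relative error $2^{-h}$ can be reached in space polynomial in $h$ and in the size of the network, and total flow analysis is always within a factor $2^n$ of the exact delay. Guaranteeing a factor $2^{n^{1-\varepsilon}}$ is PSPACE-hard for every fixed $\varepsilon\in(0,1)$. This last result uses loads exponentially close to 1.

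## 1 Introduction

Time-critical networks are dimensioned from upper bounds on delays, and any pessimism in these bounds is paid for in bandwidth. Flows of one traffic class usually share FIFO queues, so the analysis of FIFO networks is a basic task of network calculus [3, 13].

For the same model, the available methods differ widely in cost. Total flow analysis (TFA) is very fast but can be pessimistic. The program of Bouillard and Stea [5, 6] is exact, but it has exponential size and integer variables, even for a tandem. Bouillard [2] proposed an intermediate method, a polynomial-size linear program (PLP), and showed that it is accurate on many examples. That paper ends by asking how networks should be decomposed so that such methods scale further.

This leaves two questions. Is the exponential cost of exact analysis due to the method or to the problem? And what accuracy can a tractable method guarantee? There is reason for optimism: under arbitrary multiplexing, a polynomial-size linear program is exact for tandems [4].

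**Objective and contributions.** We answer both questions in the sense of worst-case complexity, for FIFO tandems with token-bucket arrival curves, rate-latency service curves and no shapers.

1. Deciding whether the worst-case delay reaches a given value is NEXP-complete (Theorem 3). The hard instances have servers with service curve $\beta(t)=t$, arbitrarily small fixed load, and a single bursty flow, which crosses the whole tandem. So no exact method runs in polynomial time, and no mixed-integer program built in polynomial time is exact.
2. TFA is within a factor $2^n$ of the worst-case delay (Theorem 1). A factor $1+2^{-h}$ can be reached in space polynomial in $h$ and in the size of the network (Theorem 2).
3. Guaranteeing a factor $2^{n^{1-\varepsilon}}$ is PSPACE-hard (Theorem 4). Here the loads are below 1 but exponentially close to it, and the flow of interest crosses only the last server. Unless P = PSPACE, the exponent $n$ of TFA therefore cannot be lowered to $n^{1-\varepsilon}$ by PLP or by any polynomial-time decomposition.

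The lower bounds carry over to trees and feed-forward networks, since these include tandems.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 replaces trajectories by finite sequences of dates and proves the upper bounds. Sections 5 and 6 prove the lower bounds for the exact and the approximate problem.

## 2 Network calculus framework

A tandem $\mathcal N$ has servers $1,\dots,n$ and flows $f_0,\dots,f_{m-1}$.

- Server $k$ offers the service curve $\beta_k(t)=R_k(t-T_k)_+$, with $R_k>0$.
- Flow $f_i$ enters at server $a_i$ and crosses consecutive servers. Its arrival curve is $\gamma_{b_i,r_i}(t)=b_i+r_it$, with $r_i>0$.
- The set $\mathrm{Fl}(k)$ of flows crossing server $k$ is nonempty, and the load $U_k=\sum_{i\in \mathrm{Fl}(k)}r_i/R_k$ is at most 1.
- The flow of interest is $f_0$. It ends at server $n$.

Parameters are rational numbers written in binary. A number has *polynomial size* if its length is polynomial in that of the input.

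**Trajectories.** For $i\in\mathrm{Fl}(k)$, let $F_i^{(k)}$ and $F_i^{(k+1)}$ be the cumulative processes of $f_i$ at the input and output of server $k$. Let $A_k$ and $D_k$ be their sums over $\mathrm{Fl}(k)$. Processes are non-decreasing and null at 0. We take them continuous, so that no rule is needed to order data arriving at the same date; a burst is approached by arbitrarily steep processes. A trajectory is *admissible* if:

- $F_i^{(a_i)}(t)-F_i^{(a_i)}(s)\le b_i+r_i(t-s)$ for all $s\le t$;
- $A_k(t)\ge D_k(t)\ge\min_{0\le s\le t}\big(A_k(s)+\beta_k(t-s)\big)$ for all $t$;
- (FIFO) for each $k$ and $t$, there is $s\le t$ such that $F_i^{(k+1)}(t)=F_i^{(k)}(s)$ for all $i\in\mathrm{Fl}(k)$.

**Worst-case delay.** We denote by $D^*$ the supremum, over admissible trajectories and dates $s$, of
$$\inf\{d\ge0 : F_0^{(a_0)}(s)\le F_0^{(n+1)}(s+d)\}.$$

**Shapers.** The model of [2] also places a token-bucket greedy shaper after each server. TFA gives a polynomial-size burst for which a shaper of rate $R_k$ never acts. Our lower bounds therefore also hold in that model when the shapers are part of the input.

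**Complexity classes.** NEXP and EXP are nondeterministic and deterministic time $2^{\mathrm{poly}}$. PSPACE is polynomial space, which is unchanged by nondeterminism [14]. The time hierarchy theorems give P ≠ EXP and NP ≠ NEXP [1].

## 3 State of the art on FIFO tandems

### 3.1 Total flow analysis

Set
$$\bar T_k=T_k+\sum_{i\in\mathrm{Fl}(k)}\frac{b_i}{R_k},\qquad r_{jk}=\sum_{i\in\mathrm{Fl}(j)\cap\mathrm{Fl}(k)}\frac{r_i}{R_k}.$$
TFA computes
$$d_k^{\rm TFA}=\bar T_k+\sum_{j<k}r_{jk}\,d_j^{\rm TFA},\qquad D^{\rm TFA}=\sum_{k\ge a_0}d_k^{\rm TFA}.$$
Its variant TFA++ also uses the shapers; see [2].

### 3.2 Residual service curves

Separated flow analysis (SFA) and the least upper delay bound (LUDB) remove cross flows with FIFO residual service curves. LUDB is exact for sink trees [12], but not for all tandems [7]. Scheffler [15] recently extended it to shaped networks.

### 3.3 Linear programming

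Bouillard and Stea [5, 6] start from the departure date of the bit of interest. Going backwards, each date at the output of a server creates two dates at its input, one for the FIFO property and one for the service curve. Integer variables choose the order of these dates. Dropping the integer variables gives an upper bound of exponential size. PLP [2] keeps one service date per server and adds TFA++ and SFA constraints.

### 3.4 Complexity

Under arbitrary multiplexing, Bouillard, Jouhet and Thierry [4] proved that the exact delay is NP-hard to compute in feed-forward networks and polynomial in tandems. We know of no published complexity lower bound for FIFO tandems.

## 4 Upper bounds

### 4.1 From trajectories to chains

A *point* is a vector $(t_1,\dots,t_{n+1},x_0,\dots,x_{m-1})$. One can think of $t_k$ as the date at which a bit enters server $k$, and of $x_i$ as the amount of flow $f_i$ ahead of it. A *chain* is a coordinatewise non-decreasing sequence of points, indexed by $\sigma,\tau$. Chains are finite, except in one proof where they are continuous functions on $\mathbb R_+$. Put
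$$d_k=t_{k+1}-t_k,\qquad X_k=\sum_{i\in\mathrm{Fl}(k)}\frac{x_i}{R_k},\qquad E_k(\tau)=T_k+\max_{\sigma\le\tau}\big(t_k(\sigma)+X_k(\tau)-X_k(\sigma)\big).$$
A chain is *admissible* if, at each point,
$$r_it_{a_i}\le x_i\le r_it_{a_i}+b_i,\tag{C1}$$
$$t_k\le t_{k+1}\le E_k.\tag{C2}$$

The function $E_k$ is non-decreasing and at least $t_k$. So a chain that is admissible for the first servers extends to the next one, by setting $x_i=r_it_k$ for the entering flows and $t_{k+1}=E_k$. We call server $k$ *lazy* when $t_{k+1}=E_k$ along the chain. A *translation* adds $c$ to every $t_k$ and $r_ic$ to every $x_i$. It preserves admissibility.

Let $\kappa=1+\max_ir_i+2m/\min_kR_k$ and $K=(\kappa+1)^{2n}$.

**Lemma 1.** *Given a chain, put $t_1'=t_1$ and, for $k=1,\dots,n$ in turn,*
$$x_i'=\mathrm{median}(r_it_k',\,x_i,\,r_it_k'+b_i)\ \text{ if }a_i=k,\qquad t_{k+1}'=\mathrm{median}(t_k',\,t_{k+1},\,E_k'),$$
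*where $E_k'$ is computed from the new coordinates. The new chain is admissible. Suppose that the restriction of the old chain to a finite set $P$ satisfies (C1) and (C2) up to an additive $\varepsilon$. Then on $P$ no coordinate moves by more than $K\varepsilon$.*

*Proof.* A median of non-decreasing functions is non-decreasing, and (C1) and (C2) hold by construction. Let $e$ bound the moves already made on $P$. Then $x_i$ moves by at most $\varepsilon+r_ie$. Also, on $P$,
$$t_k'\le t_{k+1}+\varepsilon+e,\qquad E_k'\ge t_{k+1}-\varepsilon-(1+2m/R_k)e,$$
because points outside $P$ can only increase $E_k'$. Each of the $2n$ stages thus replaces $e$ by at most $\varepsilon+\kappa e$. ∎

The next lemma restates the approach of [5, 6]. The dates selected in its proof are their time variables.

**Lemma 2.** *$D^*$ is the supremum of $t_{n+1}-t_{a_0}$ over the points of admissible chains. Chains of at most $2^{n+1}$ points suffice.*

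*Proof.* **From a chain to a trajectory.** Translate an admissible chain so that it is non-negative, and add $\varepsilon\tau$ to all coordinates of its $\tau$-th point, $\tau=1,2,\dots$. Interpolate linearly, starting from the origin and continuing to infinity in the direction $(1,\dots,1)$. Then apply Lemma 1. The resulting coordinates are increasing bijections of $\mathbb R_+$, and the original points have moved by $O(\varepsilon)$.

Define $F_i^{(k)}=x_i'\circ(t_k')^{-1}$. The FIFO property is immediate, (C1) gives the arrival constraints, and (C2) gives causality and the service constraints. The bit of $f_0$ arriving at date $t'_{a_0}$ leaves at date $t'_{n+1}$. Let $\varepsilon\to0$.

**From a trajectory to a chain.** Fix an admissible trajectory and a date $\vartheta$. Let
$$\phi_k(u)=\max\{s\le u: A_k(s)\le D_k(u)\}.$$
This function is non-decreasing. By continuity and FIFO, $F_i^{(k)}(\phi_k(u))=F_i^{(k+1)}(u)$ for $i\in\mathrm{Fl}(k)$. The service constraint provides $\psi_k(u)\le\phi_k(u)$ such that
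$$u\le T_k+\psi_k(u)+\big(A_k(\phi_k(u))-A_k(\psi_k(u))\big)/R_k.\tag{1}$$
Set $S_{n+1}=\{\vartheta\}$ and $S_k=\phi_k(S_{k+1})\cup\psi_k(S_{k+1})$.

We build the dates one server at a time, starting with $t_1$ running through $S_1$. Once $t_1,\dots,t_k$ are built, each $s\in S_k$ has a *marked* point, at which $t_k=s$ and $t_j=\phi_j(t_{j+1})$ for all $j<k$.

For each $u\in S_{k+1}$, insert a copy of the marked point of $\phi_k(u)$ just after that point, and set $t_{k+1}=u$ there. Copies of the same point are ordered by $u$. These copies are the new marked points. At any other point, let $t_{k+1}$ be the maximum of $t_k$ and of the earlier values of $t_{k+1}$. Then $t_{k+1}$ is non-decreasing and at least $t_k$. The final number of points is $\sum_k|S_k|<2^{n+1}$.

Write $F_i=F_i^{(a_i)}$ and set
$$x_i=F_i(t_{a_i})+\max_{0\le s\le t_{a_i}}\big(r_is-F_i(s)\big).$$
The arrival constraint gives (C1). The increments of $x_i$ are at least those of $F_i(t_{a_i})$, and $F_i(t_{a_i})=F_i^{(k)}(t_k)$ at the points marked for $S_k$. So (1) gives (C2) at the copies made for server $k$. At the other points, (C2) holds because $E_k$ is non-decreasing and at least $t_k$.

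At the marked point of $\vartheta$, we have $F_0(t_{a_0})=F_0^{(n+1)}(\vartheta)$. Any bit of $f_0$ still present at date $\vartheta$ therefore arrived after $t_{a_0}$. ∎

### 4.2 Accuracy of TFA

**Theorem 1.** *On every admissible chain, $d_k\le d_k^{\rm TFA}$. Moreover $D^*\le D^{\rm TFA}\le2^nD^*$.*

*Proof.* By (C1),
$$U_kt_k-\sum_{j<k}r_{jk}d_j\ \le\ X_k\ \le\ U_kt_k+\bar T_k-T_k.$$
Since $U_k\le1$, (C2) gives $d_k(\tau)\le\bar T_k+\sum_{j<k}r_{jk}d_j(\sigma)$ for some $\sigma\le\tau$. The first claim follows by induction, and it implies $D^*\le D^{\rm TFA}$.

Let $d_k^*$ be the supremum of $d_k$ over admissible chains. Take a chain ending at $\tau$ and keep only its coordinates up to the input of server $k$. Append the point where $t_1=\dots=t_k=t_k(\tau)$ and all these $x_i$ are maximal in (C1). Then make servers $k,\dots,n$ lazy.

At the new point, $t_k$ is unchanged and $X_k$ has grown by at least $r_{jk}d_j(\tau)$ for each $j<k$. So $d_k^*\ge r_{jk}d_j^*$. The same step applied to the origin gives $d_k^*\ge\bar T_k$. By induction,
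$$d_k^{\rm TFA}\le\Big(1+\sum_{j<k}2^{j-1}\Big)d_k^*=2^{k-1}d_k^*.$$
Finally, $d_k^*\le D^*$ for $k\ge a_0$. ∎

### 4.3 Exact and approximate computation

**Theorem 2.**

1. *The supremum in Lemma 2 is attained, and deciding whether $D^*\ge D$ for a given rational $D$ is in NEXP.*
2. *Given $h$, a number in $[D^*,(1+2^{-h})D^*]$ can be computed in space polynomial in $h$ and in the size of $\mathcal N$.*

*Proof.* Consider chains of at most $2^{n+1}$ points. Guess, for each $k$ and $\tau$, the index $\sigma$ that attains the maximum in $E_k(\tau)$. What remains is a linear program of exponential size, bounded by Theorem 1. This proves the first part, which is in substance the result of [5].

For the second part, we may assume $D^{\rm TFA}>0$. By Theorem 1, it suffices to reach an additive error $2^{-h-n-1}D^{\rm TFA}$.

Let $H=\sum_kd_k^{\rm TFA}+\max_ib_i/r_i$. Take an optimal chain of at most $2^{n+1}$ points that starts with $t_1=0$. If $t_1$ grows by more than $H$ between two consecutive points, translate all later points back until it grows by exactly $H$. The points remain ordered, by Theorem 1 and (C1). Condition (C2) is preserved because $U_k\le1$. So we may assume that all dates lie in $[0,2^{n+1}H]$.

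Round all coordinates down to multiples of $\varepsilon$. The result is a chain that satisfies (C1) and (C2) up to $\kappa\varepsilon$. Let $D_\varepsilon$ be the largest value of $t_{n+1}-t_{a_0}$ over all chains on this bounded grid with that tolerance. By Lemmas 1 and 2,
$$D^*-\varepsilon\le D_\varepsilon\le D^*+2K\kappa\varepsilon.$$
So an $\varepsilon$ of polynomial size suffices. A chain on the grid can be guessed one point at a time, storing only the current point and the $n$ running maxima of $t_k-X_k$. Savitch's theorem and binary search then compute $D_\varepsilon$ in polynomial space. ∎

## 5 Computing the exact delay

**Theorem 3.** *Deciding whether $D^*\ge D$, given a tandem and a rational $D$, is NEXP-complete. For every fixed rational $U\in(0,1]$, this remains true when:*

- *every server has service curve $\beta(t)=t$ and load at most $U$;*
- *the flow of interest crosses all servers;*
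- *all other flows have burst 0.*

The maximum in (C2) asks whether something happened at an earlier point of the chain. We use it to evaluate formulas of a small temporal logic. A subformula is built only once in the tandem, but it can be called at exponentially many points.

### 5.1 Formulas on monotone sequences

Consider finite non-decreasing sequences of vectors $v\in\mathbb R^s$. A *formula* is one of the following.

- An affine equation in $v$, with rational coefficients.
- A conjunction of formulas.
- $\Diamond_J\psi$, with $J\subseteq\{1,\dots,s\}$. It holds at $\tau$ if $\psi$ holds at some $\sigma\le\tau$ such that $v_i(\sigma)=v_i(\tau)$ for all $i\in J$.

Formulas are stored as circuits, so repeated subformulas are shared.

We start from the following NEXP-hard problem [8, 17]. The input is a set of Wang tiles, with edge colours in $\{0,\dots,B-1\}$, and an integer $h$ in unary. The question is whether the $2^h\times2^h$ square can be tiled so that adjacent edges match and all outer edges have colour 0.

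The reduction below uses the repeated squaring of Savitch [14]. Shared definitions over an infinite domain are also the source of NEXP-hardness in nonrecursive logic programming [10].

**Lemma 3.** *From a tiling instance, one can compute in polynomial time a formula $\varphi$ and an integer $\Lambda$, written in binary, with the following properties.*

- *If $\varphi$ holds at some point of some sequence, then a tiling exists.*
- *If a tiling exists, then $\varphi$ holds at the end of a sequence of at most $\Lambda$ points of $[0,\Lambda]^s$.*

*Proof.* A *cell* is the difference of two variables reserved for it. It can be given any value by increasing one of them. Say that $\psi$ *defines* a relation $\mathcal R$ on a tuple $z$ of cells if:

- (a) $z\in\mathcal R$ wherever $\psi$ holds;
- (b) any sequence ending with $z\in\mathcal R$ can be prolonged until $\psi$ holds, moving only variables of $\psi$ that do not belong to $z$.

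**Bits.** Take a cell $z$ and new variables $w_0,w_1,w_2$. Put $\bar w=(w_1-w_0,\,w_2-w_0)$, and let $J$ consist of $w_0$ and the variables of $z$. The formula
$$[\bar w=(1,1)]\ \wedge\ \Diamond_J[\bar w=(z,0)]\ \wedge\ \Diamond_J[\bar w=(0,1-z)]$$
defines $z\in\{0,1\}$. Indeed, both earlier values are at most $(1,1)$, so $0\le z\le1$. They are also comparable, so $z\le0$ or $z\ge1$. For (b), move $\bar w$ through $(0,0)$, $(z,1-z)$ and $(1,1)$.

**Composition.** Let $\psi_1,\dots,\psi_l$, not necessarily distinct, define $\mathcal R_1,\dots,\mathcal R_l$ on $z^1,\dots,z^l$. Take tuples $y,y'$ of new cells, and let $J$ be the set of their variables. Let $M_1,\dots,M_l$ be affine maps, and $\chi$ a conjunction of affine equations in $(y,y')$. Then
$$\chi\wedge\bigwedge_{i}\Diamond_J\big(\psi_i\wedge[z^i=M_i(y,y')]\big)$$
defines the set of $y$ for which some $y'$ satisfies $\chi$ and $M_i(y,y')\in\mathcal R_i$ for all $i$. Property (a) is immediate. For (b), first set $y'$. Then, for each $i$ in turn, set $z^i$ and apply (b) to $\psi_i$.

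In particular, a formula for $\mathcal R$ gives a formula for $\mathcal R\circ\mathcal R$ with only one new layer.

**Tilings.** Let Step relate $(x,y,c)$ to $(x',y',c')$ if some tile satisfies
$$c=\text{west},\qquad c'=\text{east},\qquad x'=Bx-\text{south},\qquad y'=By-\text{north}.$$
It is defined by one composition, using one bit per tile and requiring that the bits sum to 1. After $h$ squarings, we can define
$$\mathrm{Row}=\{(x,y): \mathrm{Step}^{2^h}\text{ relates }(x,y,0)\text{ to }(0,0,0)\}.$$
Thus $(x,y)\in\mathrm{Row}$ exactly when there is a row of $2^h$ matching tiles, with colour 0 at both ends, such that
$$x=\sum_i\text{south}_i\,B^{-i},\qquad y=\sum_i\text{north}_i\,B^{-i}.$$
These finite expansions determine their digits. So a tiling exists if and only if $(0,0)\in\mathrm{Row}^{2^h}$. We let $\varphi$ state this, using $h$ more squarings.

The circuit has polynomial size. If a tiling exists, apply (b) from the origin with the values given by the tiling. Cells stay in $[0,B]$, so each move increases a variable by at most $B$. The number of moves is $2^{O(h)}$ times a polynomial. This gives $\Lambda$. ∎

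### 5.2 A family of lightly loaded tandems

All servers have service curve $\beta(t)=t$. Set
$$\lambda=U/4,\qquad \rho=\frac{\lambda}{4n},\qquad \delta=\frac{\rho^2}{16n}.$$
Flow $f_0$ crosses all servers and has arrival curve $\gamma_{1,\lambda}$. The cross flows have burst 0 and enter at servers $2,\dots,n$. Let $\rho_{ak}$ be the total rate of those that enter at $a$ and cross $k$. Any positive numbers $\rho_{ak}$ that decrease with $k$ can be obtained with one flow per path.

Put $\xi=x_0-\lambda t_1$ and $y_k=t_k-t_1$. Condition (C1) says that $0\le\xi\le1$, and that $x_i=r_it_{a_i}$ for the cross flows. Hence
$$X_k=U_kt_1+Y_k,\qquad\text{where } Y_k=\xi+\sum_{a=2}^k\rho_{ak}y_a.$$
Give each server a set $J_k\subseteq\{2,\dots,k\}$, with $J_1=J_2=\emptyset$, and define
$$\Omega_k=Y_k-y_k+\delta\sum_{j\in J_k}y_j+\delta\mathbf 1_{k=n},\qquad\Psi_k=\Omega_k-d_k.\tag{2}$$
We choose the rates by prescribing the forms $\Omega_k$.

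**Lemma 4.** *Given rationals $c_{jk},e_{jk}\in[0,\delta]$, one can compute in polynomial time such a tandem, with $U_k\le 5U/8$ for all $k$, in which $\Omega_1=\xi$, $\Omega_2=\Psi_1+\lambda d_1$ and, for $k\ge3$,*
$$\Omega_k=(1-\rho)\Psi_{k-1}+\rho\Psi_1+\sum_{j<k}c_{jk}(\Psi_j-\Psi_1)+\sum_{j<k}e_{jk}d_j+\delta(1-d_1)\mathbf 1_{k=n}.\tag{3}$$

*Proof.* The first two identities mean $Y_1=\xi$ and $Y_2=\xi+\lambda y_2$. Suppose that the rates are valid up to server $k-1$. For $j<k$, the form $\Psi_j-\Psi_1$ does not involve $\xi$, and its coefficients are at most 2 in absolute value. So (3) is equivalent to
$$Y_k=(1-\rho)Y_{k-1}+\rho(\xi+y_k-y_2)+V_k.$$
Here $V_k$ is a linear form in $y_2,\dots,y_k$ whose coefficients are at most $(2n+4)\delta\le\rho^2/4$ in absolute value.

The coefficient of $\xi$ remains 1, and $|\rho_{kk}-\rho|\le\rho^2/4$. For $a\ge3$, as long as $\rho_{ak}\in[\rho/2,2\rho]$, the next server decreases it by an amount in $[\rho^2/4,3\rho^2]$. Since $n\rho\le1/16$, it never leaves that interval. The rate $\rho_{2k}$ starts at $\lambda$ and decreases by an amount in $(0,2\rho]$ at each server, so it stays at least $\lambda/2$.

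The rates are therefore positive and decreasing in $k$, and $U_k\le2\lambda+2n\rho=5U/8$. They are computed by $n$ linear steps with coefficients of polynomial size. ∎

Let $\top$ be the point with $t_1=0$, $\xi=1$ and $\Psi_1=\dots=\Psi_n=0$. By (2), these conditions determine $y_2,\dots,y_{n+1}$ in turn. Let $D^\top=y_{n+1}(\top)$.

**Lemma 5.** *The following hold on every admissible chain.*

1. *All $\Omega_k$ and $\Psi_k$ are non-negative, and $d_1\le\xi\le1$.*
2. *If $\Psi_k(\tau)=0$, then there is $\sigma\le\tau$ such that $\Omega_k(\sigma)=0$ and $t_j(\sigma)=t_j(\tau)$ for all $j\in J_k\cup\{1\}$. The converse holds if server $k$ is lazy.*
3. *$y_k\le y_k(\top)$ for all $k$, and $y_{n+1}\le D^\top-\Psi_n$.*

*Proof.* Write $\Delta t_j=t_j(\tau)-t_j(\sigma)$. Substituting (2) in (C2) gives $d_k\ge0$ and
$$\Psi_k(\tau)\ge\min_{\sigma\le\tau}\Big(\Omega_k(\sigma)+\delta\sum_{j\in J_k}\Delta t_j+(1-U_k-\delta|J_k|)\Delta t_1\Big),\tag{4}$$
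with equality for a lazy server. The coefficient of $\Delta t_1$ is positive, so $\Psi_k\ge0$ whenever $\Omega_k\ge0$ along the chain. In particular $\Psi_1\ge0$, that is, $d_1\le\xi$.

Since $n\delta<\rho$, formula (3) is a non-negative combination of earlier $\Psi_j$, earlier $d_j$ and $1-d_1$. This gives the first claim by induction. The second claim then follows from (4).

Finally, (2) writes $y_{k+1}+\Psi_k$ as a non-decreasing function of $\xi,y_2,\dots,y_k$. The third claim follows by induction. ∎

### 5.3 From a formula to a tandem

Let $\varphi$ and $\Lambda$ be given by Lemma 3. Call server $k$ *plain* if $J_k=\emptyset$ and all $c_{jk}$ and $e_{jk}$ are zero. Any parameter not specified below is zero or empty. The number $n$ of servers is fixed by the shape of $\varphi$, so $\rho$ and $\delta$ are known in advance.

**Servers that hold the variables.** Let $q=s+4$ and $\theta=\delta/(q^2\Lambda)$. Servers $3,\dots,q$ are plain. The *slice* is the set of points with $\xi=y_2=y_3=1$. On the slice, define $v_1,\dots,v_{s+1}$ by
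$$y_{3+i}=1+\frac{\lambda}{4q}\Big(i+\frac{v_i}{\Lambda}\Big).\tag{5}$$
The extra variable $v_{s+1}$ will only serve to make time advance. On the slice,
$$\Psi_1=0,\qquad\Psi_2=\lambda,\qquad d_k=(1-\rho)\Psi_{k-1}-\Psi_k\quad(3\le k\le q).$$
So on the slice, every affine equation in $v$ can be written $\ell=0$, where $\ell$ is a linear form in $\Psi_2,\dots,\Psi_{q-1}$. We scale $\ell$ so that its coefficients are at most $\rho\theta/2$ in absolute value.

**Servers that test equations.** Servers $q+1,\dots,p$ are *selectors*, and selector $k$ carries a form $\ell_k$. The first two have $\ell_{q+1}=\ell_{q+2}=0$. There is one further selector for each equation of $\varphi$.

Put $\ell_q=0$ and $\Sigma=\Psi_2+\dots+\Psi_{q-1}$. For a selector $k$, let $c_{jk}$ be the coefficient of $\Psi_j$ in
$$\rho\theta\Sigma+\ell_k-(1-\rho)\ell_{k-1}.$$
It lies in $[0,2\rho\theta]\subseteq[0,\delta]$.

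Suppose that $\Psi_1=0$ and that $d_j=0$ for all selectors $j<k$. Then induction in (3) gives
$$\Omega_k=\theta\Sigma+(1-\rho)^{k-q}(\Psi_q-\theta\Sigma)+\ell_k.\tag{6}$$
Let $\mathcal S_k$ be the list made of $\Psi_k$ and of the delays $d_j$ of all selectors $j\ne k$. Where $\Psi_1$ and $\mathcal S_k$ vanish, $t_{p+1}-t_{q+1}=d_k$ equals the right-hand side of (6).

**Gates.** Let $\mathcal L$ be a list of forms $\Psi_j$ and $d_j$ of servers already built, and let $J$ be a set of indices of dates. The *gate* $(\mathcal L,J)$ consists of two new servers $k-1$ and $k$. The first is plain. The second has $J_k=J$, with $c_{jk}=\delta$ if $\Psi_j\in\mathcal L$ and $e_{jk}=\delta$ if $d_j\in\mathcal L$. The *output* of the gate is $\Psi_k$.

By (3), $\Omega_k$ vanishes exactly where $\Psi_{k-1}$, $\Psi_1$ and $\mathcal L$ vanish. Lemma 5 gives two properties.

- **(G1)** If the output vanishes at $\tau$, then $\Psi_1$ and $\mathcal L$ vanish at some $\sigma\le\tau$ with the same dates $t_j$, $j\in J\cup\{1\}$.
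- **(G2)** The converse holds if the chain starts at the origin, $t_1$ and $\Psi_1$ are identically zero, and both servers are lazy. Indeed, $\Omega_{k-1}$ vanishes at the origin, so $\Psi_{k-1}$ is identically zero.

We attach a list $\mathcal L(\psi)$ to each subformula $\psi$, in topological order.

- For the equation of selector $k$, take the outputs of the three gates $(\mathcal S_{q+1},J^0)$, $(\mathcal S_{q+2},J^0)$ and $(\mathcal S_k,J^0)$, where $J^0=\{2,\dots,q+1\}\cup\{p+1\}$.
- For a conjunction, take the union of the lists.
- For $\Diamond_J\psi$, take the output of the gate $\big(\mathcal L(\psi),\{2,3\}\cup\{3+i:i\in J\}\big)$.

The tandem ends with the gate $\big(\mathcal L(\varphi)\cup\{d_2,\,1-d_1\},\emptyset\big)$. The form $1-d_1$ is supplied by the last term of (3).

At the point $\top$, we have $d_k=\Omega_k$ for all $k$. This gives $d_1=1$, $d_2=\lambda$, $d_k=0$ for $3\le k<n$, and $d_n=\delta\lambda$. Hence
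$$D^\top=1+\lambda+\delta\lambda.$$

### 5.4 Proof of Theorem 3

Membership in NEXP is Theorem 2. We show that $D^*\ge D^\top$ if and only if a tiling exists.

**Suppose that $D^*\ge D^\top$.** The supremum is attained, so by Lemma 5 some admissible chain has a point where $\Psi_n=0$. By (G1), there is a point $\tau_0$ where $\mathcal L(\varphi)$ vanishes, $d_1=1$ and $d_2=0$.

Consider the points of the chain that have the same $t_1,t_2,t_3$ as $\tau_0$. They lie on the slice, because $1=d_1\le\xi\le1$. By (5), they give a non-decreasing sequence $v$. We claim that in this sequence, $\psi$ holds wherever $\mathcal L(\psi)$ vanishes.

The inductive step is clear for conjunctions, and it follows from (G1) for $\Diamond_J$. Now consider the equation of selector $k$ at a point $\tau$. By (G1), there are three points of the slice where $\mathcal S_{q+1}$, $\mathcal S_{q+2}$ and $\mathcal S_k$ respectively vanish. They have the same $t_1,\dots,t_{q+1}$ and $t_{p+1}$ as $\tau$, hence the same $\Psi_1,\dots,\Psi_q$.

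So at $\tau$, the right-hand side of (6) takes the same value $t_{p+1}-t_{q+1}$ for the indices $q+1$, $q+2$ and $k$. Comparing the first two gives $\Psi_q=\theta\Sigma$. Comparing with the third gives $\ell_k=0$.

This proves the claim. Thus $\varphi$ holds at $\tau_0$, and a tiling exists by Lemma 3.

**Suppose that a tiling exists.** Take the sequence given by Lemma 3, and let $v_{s+1}$ be the rank of each point in it. We build a chain with $t_1=0$ throughout. It starts at the origin and has one *block* of points on the slice for each vector $v$ of the sequence.

In a block, $y_4,\dots,y_q$ are given by (5). Then $d_3,\dots,d_{q-1}$ are non-negative and sum to at most $\lambda/4$. So $\Psi_k\in[\lambda/2,\lambda]$ for $2\le k<q$, and $0<\Sigma\le q\lambda$. Set $y_{q+1}=Y_q-\theta\Sigma$. Then $\Psi_q=\theta\Sigma$ and
$$d_q=(1-\rho)\Psi_{q-1}-\theta\Sigma\ge0.$$

The block has one point for each selector $k$ with $\ell_k=0$, in decreasing order of $k$. At that point,
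$$y_{q+1}=\dots=y_k=Y_q-\theta\Sigma,\qquad y_{k+1}=\dots=y_{p+1}=Y_q.$$
By (6), $\mathcal S_k$ vanishes there.

These points are non-decreasing within a block. From one block to the next, the increase of $v_{s+1}$ raises $Y_q$ by at least $\rho\lambda/(4q\Lambda)$. This is at least $\theta q\lambda\ge\theta\Sigma$, so the blocks are ordered too.

For $k\le p$, both $d_k$ and $\Psi_k$ are non-negative. For a selector with $d_k=0$, this is because $\Psi_k=\Omega_k\ge0$. Thus (4) holds with the origin as $\sigma$, and the chain is admissible for the first $p$ servers. Make all other servers lazy.

By (G2) and induction, if $\psi$ holds at $v$, then $\mathcal L(\psi)$ vanishes at the last point of the block of $v$. For an equation, the three required points lie in that block. For $\Diamond_J\psi'$, the required point is the last point of the block where $\psi'$ holds. Hence $\Omega_n=0$ at the last point of the chain.

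Finally, append $\top$, which dominates all points by Lemma 5. Condition (4) holds at $\top$ with the following choices of $\sigma$:

- the origin, for servers 1 and 2;
- $\top$ itself, for $3\le k<n$;
- the preceding point, for server $n$.

The chain is admissible, so $D^*\ge D^\top$. ∎

### 5.5 Consequences

**Corollary 1.** *The following hold, already for the tandems of Theorem 3.*

1. *There is $c>0$ such that no algorithm decides $D^*\ge D$ in time $O(2^{N^c})$ on inputs of length $N$.*
2. *No mixed-integer linear program that can be built in polynomial time has optimum $D^*$ for all tandems.*
3. *Unless EXP = NEXP, no linear program without integer variables that can be built in exponential time has optimum $D^*$ for all tandems.*

*Proof.* The problem is EXP-hard, so the first claim follows from the time hierarchy theorem. A program as in the second claim would put a NEXP-complete problem in NP. A program as in the third would put it in EXP. ∎

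In this sense, the exact program of [5] needs its super-polynomial size. Unless EXP = NEXP, it also needs its integer variables.

## 6 Approximating the delay

Theorem 3 concerns exact equality with a threshold, and it gives no lower bound for coarse approximation. A second construction does.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. It is PSPACE-hard to compute a number in $[D^*,2^{n^{1-\varepsilon}}D^*]$. This holds even when all servers have rate 1 and load less than 1, all bursts are 0, and the flow of interest crosses only the last server.*

### 6.1 Register networks

A *register network* has registers $u_1,\dots,u_n$. Register $k$ has:

- a constant $\hat T_k\ge0$;
- an *input* $L_k=\sum_{j<k}c_{jk}u_j$, with $c_{jk}\ge0$;
- a *level* $l_k\in\{0,\dots,k-1\}$.

A *run* is a finite sequence of non-negative vectors $u$ in which every register $k$ has, at every step $\tau$, a *witness* $\sigma\le\tau$. This means that
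$$u_k(\tau)+L_k(\tau)\le\hat T_k+L_k(\sigma),$$
and that $u_1,\dots,u_{l_k}$ are non-increasing on $[\sigma,\tau]$.

A register thus remembers the past values of its input until one of the first $l_k$ registers increases. If it has value 0, the current step is always a witness.

An *$\omega$-run* is defined in the same way, with an additive error $\omega$ allowed in the inequality and in the comparison of any two steps of $[\sigma,\tau]$.

**Lemma 6.** *Given a register network, a rational $\omega\in(0,1]$ and an integer $\Lambda$, one can compute in polynomial time a number $\eta>0$ and a tandem of $n$ servers as in Theorem 4. With $u_k=d_k/\eta^k$, every admissible chain gives an $\omega$-run. Every run of at most $\Lambda$ steps is given by an admissible chain.*

*Proof.* Define $G_k=\hat T_k+1+\sum_{j<k}(c_{jk}+1)G_j$. Let $\Gamma$ be an integer of polynomial size that bounds $2$, $n$, $\Lambda$, all $c_{jk}+1$ and all $G_k$. Put
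$$\theta=\frac{\omega}{3\Gamma^2},\qquad\eta=\theta^6,\qquad\epsilon_k=\eta^{-l_k-1/2},\qquad L_k'=\sum_{j<k}(c_{jk}+\theta^2)u_j.$$
Server $k$ has rate 1 and latency $\eta^k(\hat T_k+\theta)$. We prescribe the total rate of the flows crossing both $j$ and $k$:
$$r_{jk}=\eta^{k-j}(c_{jk}+\theta^2)\quad(j<k),\qquad r_{kk}=1-\eta^k\epsilon_k\in[1/2,1).$$
To obtain these values, give the flow from $a$ to $e$ the rate
$$r_{ae}-r_{a-1,e}-r_{a,e+1}+r_{a-1,e+1},$$
where terms with an index out of range are 0. This rate is positive because $\theta^2>2\Gamma\eta$. The flow of interest is the one from $n$ to $n$.

Since bursts are 0, we have $X_k=r_{kk}t_k-\sum_{j<k}r_{jk}d_j$. So (C2) becomes $u_k\ge0$ and
$$u_k(\tau)+L_k'(\tau)\le\hat T_k+\theta+\max_{\sigma\le\tau}\Big(L_k'(\sigma)-\epsilon_k\big(t_k(\tau)-t_k(\sigma)\big)\Big).\tag{7}$$
In admissible chains and in runs, $u_k\le G_k$ by induction. Hence $0\le L_k'-L_k\le\Gamma^2\theta^2$.

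**From a chain to an $\omega$-run.** Take $\sigma$ attaining the maximum in (7). The witness inequality holds up to $\theta+\Gamma^2\theta^2\le\omega$. The left-hand side of (7) is non-negative, so
$$t_k(\tau)-t_k(\sigma)\le\Gamma\eta^{l_k+1/2}.$$
Let $j\le l_k$. The date $t_j$ is non-decreasing, and $t_k-t_j=\sum_{j\le i<k}\eta^iu_i$. So between two steps of $[\sigma,\tau]$, the register $u_j$ increases by at most $\Gamma\eta^{1/2}+2\Gamma\eta\le\omega$.

**From a run to a chain.** Start with $t_1=0$ and $d_k=\eta^ku_k$. When the run changes by $\Delta u$, advance each $t_k$ by
$$\sum_{j<k}\eta^j(\Delta u_j)_++\sum_{j\ge k}\eta^j(-\Delta u_j)_+.$$
This preserves $d_k=\eta^ku_k$. While $u_1,\dots,u_{l_k}$ do not increase, $t_k$ advances by at most $2\Gamma\eta^{l_k+1}$ per step. For a witness $\sigma$, the term subtracted in (7) is therefore at most $2\Gamma^2\theta^3$. As $\Gamma^2\theta^2+2\Gamma^2\theta^3\le\theta$, inequality (7) holds. ∎

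### 6.2 A register network for a stochastic formula

Consider $\mu$ clauses of two literals on Boolean variables $z_1,\dots,z_q$. The variables are set in this order. Each one is either *existential*, chosen by a player who sees the earlier variables, or *random*, chosen by a fair coin. Let $\mathrm{val}$ be the largest expected number of satisfied clauses.

Given such a formula and an integer $V\le\mu$, it is PSPACE-hard to distinguish $\mathrm{val}\ge V$ from $\mathrm{val}\le V-\frac12$. Stronger results of this kind are due to Condon, Feigenbaum, Lund and Shor [9]. The version we need follows from two classical facts.

First, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error $1/2$ [16]. Encode the final test of the verifier by $\mu'$ clauses of three literals, with auxiliary existential variables placed last.

Second, each such clause can be replaced by ten clauses of at most two literals with one new variable [11]. The largest number of these that can be satisfied is 7 if the original clause is true, and 6 otherwise. Place the new variables last as existential variables, repeat the literal in unit clauses, and take $V=7\mu'$.

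We build $M$ consecutive *modules*. Constants and levels are 0 unless stated otherwise, and we write $Z_k=u_k+L_k$. A module has the following registers, in this order.

1. Registers $p_1,\bar p_1,\dots,p_q,\bar p_q$. In the first module, $p_i$ has constant 1 and input 0. In later modules, its input is the output of the previous module. The input of $\bar p_i$ is $p_i$. The pair $(p_i,\bar p_i)=(1,0)$ encodes true and $(0,1)$ encodes false. For a literal $\ell$, let $w_\ell$ be the register of its pair that equals 1 when $\ell$ is false.
2. For each occurrence of a literal $\ell$, a register $g$ with input $w_\ell$.
3. For each such $g$, a register $\bar g$ with input $g$.
4. For each clause, with occurrences $g$ and $g'$, two registers with inputs $g+\bar g'$ and $g'+\bar g$. Their level is the index of the last register of group 2. Let $Q_q$ be the sum of the forms $Z_k$ over group 4.
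5. For $i=q,\dots,1$:
   - if $z_i$ is existential, set $Q_{i-1}=Q_i+\mu(p_i+\bar p_i)$;
   - if $z_i$ is random, add registers $k$ and $k'$ with inputs $Q_i+\mu p_i$ and $Q_i+\mu\bar p_i$, whose level is the index preceding that of $p_i$, and set $Q_{i-1}=(Z_k+Z_{k'})/2$.
6. The *output* register, with input $Q_0$.

Let $\nu=\mathrm{val}+(q+2)\mu$.

**Lemma 7.** *There are integers $C$ and $\Lambda$, computable in time polynomial in $q,\mu,M$, with the following properties.*

1. *In every $\omega$-run with $\omega\le1$, we have $u_n\le\nu^M+C\omega$.*
2. *Some run of at most $\Lambda$ steps reaches $u_n\ge\nu^M$.*

*Proof.* Define
$$W_q=\sum_{\text{clauses }\ell\vee\ell'}\big(3-\min(w_\ell,w_{\ell'})\big).$$
Let $W_{i-1}$ be the maximum of $W_i(\cdot,1,0)$ and $W_i(\cdot,0,1)$ if $z_i$ is existential, and their average if $z_i$ is random. Thus $W_i$ is a function of $p_1,\bar p_1,\dots,p_i,\bar p_i$. It is convex, non-increasing and $\mu$-Lipschitz for the supremum norm. On the unit cube, its values lie in $[2\mu,3\mu]$. Moreover $W_0=2\mu+\mathrm{val}$.

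**Upper bound.** We show that each module multiplies the bound on the output by $\nu$. After rescaling, assume that the previous output is at most 1. Write $\lesssim$ for an inequality that holds up to a multiple of $\omega$.

At every step, the witness inequalities give in turn
$$p_i\lesssim1,\qquad p_i+\bar p_i\lesssim1,\qquad g+w_\ell\lesssim1,\qquad g+\bar g\lesssim1.$$

Consider the two registers of a clause at step $\tau$, with witnesses $\sigma$ and $\sigma'$. By symmetry, assume $\sigma\le\sigma'$. The level of the first register gives $g'(\sigma')\lesssim g'(\sigma)$ and $w_\ell(\tau)\lesssim w_\ell(\sigma)$. Up to the error, their contribution to $Q_q(\tau)$ is at most
$$g(\sigma)+\bar g'(\sigma)+g'(\sigma')+\bar g(\sigma')\ \lesssim\ 2+g(\sigma)\ \lesssim\ 3-w_\ell(\tau).$$
Hence $Q_q\lesssim W_q$ at every step.

We now prove $Q_i\lesssim W_i+(q-i)\mu$ by downward induction. Consider the triangle $p_i,\bar p_i\ge0$, $p_i+\bar p_i\le1$. By convexity, the following inequalities hold on it once they hold at its three vertices:
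$$W_i+\mu(p_i+\bar p_i)\le\mu+\max\big(W_i(\cdot,1,0),W_i(\cdot,0,1)\big),$$
$$W_i+\mu p_i\le\mu+W_i(\cdot,1,0),\qquad W_i+\mu\bar p_i\le\mu+W_i(\cdot,0,1).$$
At the vertices, they follow from $2\mu\le W_i\le3\mu$.

The first inequality settles the existential case. In the random case, apply the other two at the witnesses of $k$ and $k'$. Between a witness and the current step, the registers preceding $p_i$ do not increase, up to $\omega$. Since $W_i$ is non-increasing, the bounds still hold with the current values of these registers. Averaging them completes the induction.

So $Q_0\lesssim\nu$, and the output is $\lesssim\nu$. The argument has $O(qM)$ stages. By the Lipschitz bound, each multiplies the error by at most a fixed polynomial in $q$ and $\mu$. This gives $C$.

**Lower bound.** We run the modules one after the other, keeping the registers of all other modules at 0. After rescaling, assume that the previous output has reached 1.

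First, for each register of groups 1 to 3 in turn, take the step in which it equals 1 and all other registers are 0. From then on, these registers have a witness whenever $Z_k\le1$.

Next, go through the $2^q$ assignments in lexicographic order. Encode each assignment in group 1 and hold it for two steps.

- In the first step, set $g=1$ for one true occurrence in each satisfied clause, and $g=0$ otherwise. Set $\bar g=1-g$.
- In the second step, set all $g$ to 0 and all $\bar g$ to 1.

The registers of groups 4 to 6 always take their largest allowed values.

No register of groups 1 and 2 increases between the two steps. At the second step, a satisfied clause therefore contributes at least 3 to $Q_q$, and any other clause at least 2. So $Q_q\ge W_q$ there.

We claim that each prefix of length $i$ has a step, in the interval devoted to it, where $Q_i\ge W_i+(q-i)\mu$. We argue by downward induction. For an existential variable, choose the better of the two extensions of the prefix. For a random variable, choose the last step of the interval. The steps obtained for the two extensions are then witnesses for $k$ and $k'$, because the registers preceding $p_i$ are constant on the interval.

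Thus $Q_0$ reaches $\nu$. In a final step, set the output to $\nu$ and all other registers to 0. We can take $\Lambda=M(n+2^{q+1}+1)$. ∎

### 6.3 Proof of Theorem 4

Let $n_0$ be the number of registers in a module. Put $\nu_1=V+(q+2)\mu$, and choose an integer $M\ge(8\nu_1n_0)^{1/\varepsilon}$ that is polynomially bounded. Then $n=Mn_0$ and $M/(2\nu_1)\ge4n^{1-\varepsilon}$.

Apply Lemma 6 with $\omega=1/C$. By Lemmas 2 and 7:

- if $\mathrm{val}\ge V$, then $D^*\ge\eta^n\nu_1^M$;
- if $\mathrm{val}\le V-\frac12$, then $D^*\le2\eta^n(\nu_1-\frac12)^M$.

The ratio of these two thresholds is at least $\frac12e^{M/(2\nu_1)}>2^{n^{1-\varepsilon}}$. Any number in $[D^*,2^{n^{1-\varepsilon}}D^*]$ therefore separates the two cases. ∎

**Corollary 2.** *Assume P ≠ PSPACE and fix $\varepsilon\in(0,1)$. Every polynomial-time method that returns valid delay bounds for all locally stable FIFO tandems exceeds $2^{n^{1-\varepsilon}}D^*$ on infinitely many of them.*

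This applies to TFA++, SFA and PLP. It also applies to any method that analyses sub-networks and recombines the results in polynomial total time.

## 7 Conclusion

For FIFO tandems without shaping, the cost of a guaranteed accuracy falls into three regimes.

| Guaranteed ratio to $D^*$ | Complexity |
|---|---|
| $2^n$ | polynomial time (TFA) |
| from $1+2^{-\mathrm{poly}}$ to $2^{n^{1-\varepsilon}}$ | polynomial space, and PSPACE-hard |
| exact (comparison with a threshold) | NEXP-complete |

These are worst-case statements, and they do not conflict with the accuracy of PLP observed in [2]. They show that, unless P = PSPACE, a proof of such accuracy must restrict the networks considered. For exact analysis, restricting to light loads and identical servers is not enough.

Several questions remain. Theorem 4 uses loads exponentially close to 1, and we do not know whether a polynomial-time approximation scheme exists when the load is bounded away from 1. Both reductions use rates with polynomially many digits, so the case of rates written in unary is not covered. Both also let servers release data much faster than their guaranteed rate. It would be useful to know whether tight shaping, under which TFA++ performed well at moderate loads in [2], lowers the complexity.
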